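# A BLACK BOX METHOD FOR SIMULATING PERPETUITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y=1+W_1+W_1W_2+\cdots$, where the $W_i$'s are i.i.d. on $[0,1]$ with a density bounded by $M$. We give one algorithm that receives only the number $M$ and a source of copies of $W_1$, and returns a variate with exactly the law of $Y$. In the real number model, its expected time is polynomial in $M$. The density is never evaluated, need not be smooth, and has unknown support. Given suitable numerical constants, the method has finite expected time for every bounded $W_1$ with $\mathbb{E}\log|W_1|<0$ that has positive mass and a bounded density on some known interval. It also covers some singular laws, some random payments and, if generators for tilted laws are supplied, unbounded factors. The first result fails if $M$ is withheld, or if the bound on $W_1$ is replaced by a bound on its mean.

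**Keywords and phrases.** Random variate generation. Perpetuities. Perfect simulation. Bernoulli factory. Unbiased density estimation. Expected time analysis.

**Mathematics Subject Classifications:** Primary 65C10. Secondary 65C05, 60H25, 68U20.

## Introduction

Let $(W_i,A_i)$, $i\ge1$, be i.i.d. copies of a real pair $(W,A)$. We wish to generate
$$Y=A_1+W_1A_2+W_1W_2A_3+\cdots$$
exactly and in finite expected time. The basic case is $A\equiv1$. Devroye (2001, Theorem C2) achieved this for the Vervaat perpetuities, $W=U^{1/\beta}$ with $U$ uniform, when $\beta>5/3$. He left general perpetuities open, and suggested that moments might lead to a solution.

The Vervaat family has since been treated for all $\beta>0$ by Fill and Huber (2010), Chi (2012), Cloud and Huber (2017) and Dassios, Qu and Lim (2019), the last of whom allow random payments. Devroye and Fawzi (2010) have a very fast method for $\beta=1$. Outside this family, Devroye and James (2011) handle $A=(1-W)\xi$ for bounded $\xi$ and a $W$ with a computable density. Blanchet and Sigman (2011) handle payments that are independent of $W$ and have a regular positive density. These methods rest on a parametric form or on explicit knowledge of a density. For Markov chains that can merely be sampled, the general regenerative methods have infinite expected time (see Asmussen, Glynn and Thorisson, 1992, and Flegal and Herbei, 2012). Lee, Doucet and Łatuszyński (2014) obtain finite expected time, but they need an atom that is reached from every state with a probability bounded from below by a known constant.

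We show that no formula for the law of $W$ is needed. If $A\equiv1$, $0\le W\le1$, and $W$ has a density bounded by a known number $M$, then copies of $W$ suffice to generate $Y$ in expected time polynomial in $M$ (Theorem C2). Finite expected time holds much more widely, given a few numerical constants (Theorems C1 and C3). For bounded $W$ with $\mathbb{E}\log|W|<0$, it is enough that a recognizable part of the law of $W$ gives mass $O(h^\alpha)$ to intervals of length $h$, for some $\alpha>1/2$. This includes every such $W$ with a density that can be evaluated, all Vervaat perpetuities, and the Cantor law. Theorem L1 shows that assumptions of this kind cannot be omitted.

The gain is in generality. The degree of our polynomial is large, and the special methods above are far faster on the Vervaat family. Also, we do not cover the discrete factors allowed by Blanchet and Sigman.

The algorithm splits a Markov kernel in the manner of Nummelin (1978) and Murdoch and Green (1998). Two new steps make this possible from samples alone. The first is a surely bounded, unbiased estimate of the density of a truncated perpetuity at a point, computed from moments in finite expected time. The second is a random construction that certifies a lower bound on a density whose support is unknown. Borrowed tools are credited where they appear.

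We write $P$ for the law of $(W,A)$, $P_Y$ for that of $Y$, and $F_i(y)=A_i+W_iy$. The slope of an affine map $\Psi$ is $\Psi'$. The closed square with center $z$ and side $2h$ is $\mathrm{Sq}(z,h)$, and $|S|$ is the Lebesgue measure of a set $S$. Each occurrence of $U$ in an algorithm is a fresh uniform $[0,1]$ variate. A routine has *sub-law* $\nu$ if it returns a value in $S$ with probability $\nu(S)$, and reports failure with the remaining probability. We assume that $W\ne0$ almost surely, for otherwise the series stops after a geometric number of terms.

Our model is the real number model of Devroye (1986, 2001). Reals are stored exactly. One time unit is charged for an arithmetic operation, a comparison, an evaluation of floor, exp or log, a uniform variate, or a call to a routine supplied by the user. If such a routine has finite expected cost instead, our bounds are multiplied by that cost, by Wald's lemma.

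## Assumptions and basic tools

The general algorithm is built on two conditions. They are verified for concrete families in the section on complexity.

CONDITION I. *We know $s\in(0,1]$, $m\in(0,1)$ and $\mu>0$, and we have two routines, the $W$-routine and the $A$-routine, with sub-laws*
$$m^{-1}|w|^sP(dw,da)\qquad\text{and}\qquad \mu^{-1}|a|^sP(dw,da).$$

A *link* is a random affine map distributed as $F_1\circ\cdots\circ F_r$, for some fixed $r$. It comes with one extra bit, which says whether it is *marked*. For example, we could mark it when all its $W_i$'s fall in a given interval. Let $G$ be the sub-law of the pair (slope, intercept) on the event that the link is marked.

CONDITION II. *We can generate i.i.d. links. We know $d\in(1,2]$ and integers $B,K\ge2$ such that $G$ has total mass at least $1/K$, is carried by $\mathcal{B}=\{(w,a):1/B\le|w|\le B,\ |a|\le B\}$, and satisfies*
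$$G(\mathrm{Sq}(z,h))\le Kh^d,\qquad z\in\mathbb{R}^2,\ 0<h\le1 .$$

The design constants, none of them optimized, are
$$\Theta=\frac{2\mu}{1-m},\qquad R=1+\lceil(2\Theta)^{1/s}\rceil,\qquad n=\Big\lceil\frac{12}{d-1}\Big\rceil,\qquad D=2(2B)^nR,$$
$$C=2\big(240KBR(2B^2)^n\big)^n,\qquad \gamma=\frac1{2DK^n},\qquad \eta=\frac{\gamma^3}{C^2B^n},\qquad \lambda=\frac{\eta}{DB^n}. \tag{1}$$
Note that $C$, $D$, $1/\gamma$ and $1/\eta$ are integers. Put $S_0=0$ and $S_j=\sum_{i\le j}|W_1\cdots W_{i-1}A_i|^s$.

LEMMA M1. *Under Condition I, $\mathbb{E}S_\infty\le\Theta/2$. The series for $Y$ converges absolutely almost surely, and all its partial sums are at most $S_\infty^{1/s}$ in absolute value. If $T$ is a possibly randomized stopping time, then on $[T<\infty]$,*
$$Y=F_1\circ\cdots\circ F_T(Y^*),$$
*where $Y^*$ has law $P_Y$ and is independent of $T$ and of the first $T$ pairs.*

PROOF. A sub-law has mass at most one, so $\mathbb{E}|W|^s\le m$ and $\mathbb{E}|A|^s\le\mu$. Thus $\mathbb{E}S_\infty\le\mu/(1-m)$. Next, $(\sum|x_i|)^s\le\sum|x_i|^s$. Finally, given $T=j$ and the first $j$ pairs, the later pairs are i.i.d. with law $P$. □

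A $p$-coin is a Bernoulli $(p)$ variate. We use the following Bernoulli factory.

LEMMA M2 (HUBER, 2016, THEOREM 1). *Let $c>1$ and $\epsilon\in(0,1)$ be known, and let $p$ be unknown with $cp\le1-\epsilon$. A $cp$-coin can be generated from i.i.d. $p$-coins, using at most $9.5c/\epsilon$ of them on average.*

Huber's algorithm does a bounded number of operations per coin. The next lemma is Proposition 1 of Lee, Doucet and Łatuszyński (2014), written for signed inputs.

LEMMA M3. *Let $c,\theta>0$ be known. Given i.i.d. copies of a random variable $\Xi$ with $|\Xi|\le c$ and $\kappa=\mathbb{E}\Xi\ge2\theta$, a $(\theta/\kappa)$-coin can be generated with an expected number $O((c/\theta)^2)$ of copies and operations.*

PROOF. Let $t=\theta/c\le1/2$. The event $[U\le(1-\Xi/c)/2]$ has probability $(1-\kappa/c)/2$. Multiplying this by $2/(1-t)\le4$ gives
$$p=\frac{1-\kappa/c}{1-t}\le\frac{1-2t}{1-t}\le1-t .$$
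By Lemma M2, a $p$-coin costs at most $38/t$ copies on average. Now repeat the following round. With probability $t$, return 1. Otherwise flip a $p$-coin, and return 0 if it shows 0. The expected number of rounds is at most $1/t$, and 1 is returned with probability $t/(1-(1-t)p)=\theta/\kappa$. □

For bounded pairs, Condition I asks for nothing beyond samples and constants.

LEMMA M4. *Suppose that $|W|,|A|\le b$ and $\mathbb{E}|W|^s\le m_0<1$, with $b\ge1$, $s\in(0,1]$ and $m_0$ known. Then Condition I holds with $m=(1+m_0)/2$ and $\mu=b$. Its routines can be built from copies of $(W,A)$, and take expected time $O(b/(1-m))$.*

PROOF. The $A$-routine draws a pair and keeps it if $U\le|A|^s/b$. For the $W$-routine, the event $[U\le|W|^s/b]$ has probability $p=\mathbb{E}|W|^s/b$, and $bp/m\le m_0/m\le m$. Flip a $(bp/m)$-coin by Lemma M2, and report failure if it shows 0. Otherwise draw pairs until $U\le|W|^s/b$, and return the last pair. This loop is entered with probability $bp/m$ and has mean length $1/p$, so it contributes $b/m\le2b$ draws on average. □

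The following routine either reports that $|Y|\le R$, or reveals a finite initial part of the series. The idea of using a tilted law to decide whether a stopping time is finite comes from Ensor and Glynn (2000) and Blanchet and Sigman (2011).

```
Tail:
  with probability 1/2 return "small"
  generate j ≥ 1 with probability (1−m) m^(j−1)
  get pairs 1,...,j−1 from the W-routine, and pair j from the A-routine
  if any of these calls fails then return "small"
  with probability (min(S_j,Θ) − min(S_{j−1},Θ)) / (S_j − S_{j−1})
      return the map Γ = F_1 ∘ ... ∘ F_j
  otherwise return "small"
```

LEMMA M5. *Tail takes expected time $O(1/(1-m))$ and returns "small" with probability at least $1/2$. There is a measure $P_*$ on $[-R,R]$, of total mass $\mathbb{P}\{\text{small}\}$, such that for an independent $Y^*$ with law $P_Y$,*
$$P_Y(\cdot)=P_*(\cdot)+\mathbb{P}\{\text{a map }\Gamma\text{ is returned},\ \Gamma(Y^*)\in\cdot\}. \tag{2}$$

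PROOF. For i.i.d. pairs with law $P$, set $T=\inf\{j:S_j>\Theta U\}$. The sub-law of the first $j$ pairs on $[T=j]$ has density
$$\frac{\min(S_j,\Theta)-\min(S_{j-1},\Theta)}{\Theta}$$
with respect to $P^j$. In Tail, the sub-law of picking $j$ and obtaining these $j$ pairs has density
$$\frac12(1-m)m^{j-1}\,\frac{S_j-S_{j-1}}{m^{j-1}\mu}=\frac{S_j-S_{j-1}}{\Theta}.$$
After the last acceptance step, the two densities agree. Hence $\Gamma$ has the sub-law of $F_1\circ\cdots\circ F_T$ on $[T<\infty]$. On $[T=\infty]$ we have $S_\infty\le\Theta$, and so $|Y|\le R$. Take $P_*=\mathbb{P}\{Y\in\cdot,\ T=\infty\}$ and apply Lemma M1. □

## The characteristic function

We need a smoothing inequality that holds both for $G$ and for sparse discrete substitutes for $G$. For an integer $N\ge1$, let $\mathcal{G}_N$ be the class of measures $\nu$ on $\mathcal{B}$ with total mass at most 4 and
$$\nu(\mathrm{Sq}(z,1/N))\le32KN^{-d}\quad\text{for all }z.$$
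Clearly $G\in\mathcal{G}_N$ for every $N$. For fixed $N$ and an integer $L\ge1$, write
$$\|u\|_L^2=\int_{N/L\le|t|\le NL}|u(t)|^2\,dt .$$

LEMMA B1. *Let $\sigma$ be a complex measure with $|\sigma|\in\mathcal{G}_N$. Let $u$ be continuously differentiable, and set $v(t)=\int e^{ita}u(tw)\,\sigma(dw,da)$. Then*
$$\|v\|_L\le60L\sqrt K\,N^{-(d-1)/2}\big(\|u\|_{BL}+\|u'\|_{BL}\big).$$

The proof is in the appendix. It is an $L^2$ argument of the kind familiar from projection theory (see Mattila, 2015).

Given $y$ and measures $\nu_1,\dots,\nu_n$ on $\mathcal{B}$, let $\rho_0$ be the unit mass at $y$. Let $\rho_k$ be the image of $\nu_k\times\rho_{k-1}$ under $(w,a,z)\mapsto a+wz$, and put $\phi_k(t)=\int e^{itz}\rho_k(dz)$.

LEMMA B2. *If $|y|\le R$ and $\nu_1,\dots,\nu_n\in\mathcal{G}_N$, then $\rho_n$ has mass at most $4^n$, is carried by $[-D/2,D/2]$, and*
$$\int_{N/2\le|t|\le N}|\phi_n(t)|\,dt\le CN^{-5}.$$

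PROOF. The mass bound is clear, and the support bound follows from $|a+wz|\le2B\max(1,|z|)$. Differentiating $\phi_k(t)=\int e^{ita}\phi_{k-1}(tw)\,d\nu_k$ gives
$$\phi_k^{(j)}(t)=\sum_{l=0}^j\binom jl\int e^{ita}\phi_{k-1}^{(l)}(tw)\,(ia)^{j-l}w^l\,d\nu_k .$$
For $j\le n$, Lemma B1 applies to $\sigma=B^{-n}(ia)^{j-l}w^l\nu_k$. Define
$$L_k=2B^{n-k},\qquad E_k=\max_{0\le j\le n-k}\|\phi_k^{(j)}\|_{L_k}.$$
As $BL_k=L_{k-1}$ and $L_k\le 2B^n$, we obtain
$$E_k\le(2B)^n\cdot120B^n\sqrt K\,N^{-(d-1)/2}\cdot2E_{k-1}\le240K(2B^2)^nN^{-(d-1)/2}E_{k-1}.$$
Since $\phi_0(t)=e^{ity}$, we have $E_0\le2R^nB^{n/2}\sqrt N$. By the Cauchy–Schwarz inequality, the integral in the lemma is at most $\sqrt N\,E_n$. Now use $n(d-1)/2\ge6$. □

A *block* $\Phi$ is a composition of $n$ independent links. It is *marked* if all $n$ links are. The sub-law of $\Phi(y)$ on the event that $\Phi$ is marked is the measure $\rho_n$ obtained from $\nu_1=\cdots=\nu_n=G$. For $|y|\le R$, Lemma B2 shows that its Fourier transform is integrable. So it has the continuous density
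$$f_y(x)=\frac1{2\pi}\int\mathbb{E}\big\{e^{it(\Phi(y)-x)}\,\mathbb{1}_{[\Phi\text{ marked}]}\big\}\,dt, \tag{3}$$
which vanishes outside $[-D/2,D/2]$.

LEMMA B3. *For each $|y|\le R$ there is a point $x(y)\in[-D/2,D/2]$ such that $f_z(x)\ge\gamma$ whenever $|z|\le R$, $|z-y|\le\eta$ and $|x-x(y)|\le\eta$.*

PROOF. Let $x(y)$ maximize $f_y$. Since $\int f_y\ge K^{-n}$, we have $f_y(x(y))\ge K^{-n}/D=2\gamma$. A marked block has $|\Phi'|\le B^n$. Thus the integrands in (3) for $f_z(x)$ and $f_y(x(y))$ differ by at most $2B^n\eta|t|$. Use this for $|t|\le N_0=C/\gamma$, and use Lemma B2 elsewhere:
$$|f_z(x)-f_y(x(y))|\le\frac{B^n\eta N_0^2}{\pi}+\frac C\pi\sum_{j\ge1}(2^jN_0)^{-5}\le\frac\gamma\pi+\frac\gamma{31\pi}<\gamma.\qquad\square$$

## An unbiased estimate of the density

An empirical measure is unbiased for $G$, but it may have clusters and so fall outside $\mathcal{G}_N$. We remove the clusters by the hard-core thinning of Matérn (1960), and then cancel the resulting bias with Lemma M3.

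LEMMA E1. *In expected time $O(N^4)$, we can generate a random measure $\nu$ with at most $N^2$ atoms such that $\nu\in\mathcal{G}_N$ with probability one and $\mathbb{E}\nu=G$.*

PROOF. Let $h=1/N$ and $Q=\lceil N^d/(2K)\rceil\le N^2$. For every $z$,
$$\kappa(z)\stackrel{\text{def}}{=}\big(1-G(\mathrm{Sq}(z,h))\big)^{Q-1}\ge1-(Q-1)Kh^d\ge\frac12 .$$
A $\kappa(z)$-coin is obtained by drawing $Q-1$ links and checking that no marked one falls in $\mathrm{Sq}(z,h)$. By Lemma M3 with $c=1$ and $\theta=1/4$, a $1/(4\kappa(z))$-coin takes expected time $O(Q)$.

Draw $Q$ links, viewed as points $z_1,\dots,z_Q$. Keep $z_i$ if it is marked, no other marked $z_j$ lies in $\mathrm{Sq}(z_i,h)$, and a fresh $1/(4\kappa(z_i))$-coin shows 1. Let $\nu$ put mass $4/Q$ on each kept point. All this takes expected time $O(Q^2)$.

The sub-law of $z_i$ on the event that it is kept is $\kappa(z)\,(4\kappa(z))^{-1}G(dz)=G(dz)/4$. Hence $\mathbb{E}\nu=G$. The mass of $\nu$ is at most 4. Kept points are more than $h$ apart in the maximum norm, so a square of side $2h$ contains at most four of them. Its mass is therefore at most $16/Q\le32KN^{-d}$. □

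LEMMA E2. *Given $|y|\le R$ and $x$, we can generate in expected time $O(nD^2)$ a random variable $\Xi(y,x)$ with $|\Xi(y,x)|\le2C$ and $\mathbb{E}\,\Xi(y,x)=f_y(x)$.*

PROOF. If $|x|>D/2$, return 0. Otherwise, consider the polynomials
$$P_N(u)=\frac1{2\pi}\int_{-N}^N\sum_{j<6ND}\frac{(itu)^j}{j!}\,dt=\frac1\pi\sum_{j<3ND}\frac{(-1)^jN^{2j+1}u^{2j}}{(2j+1)!}.$$
For $|t|\le N$ and $|u|\le D$, the Taylor sum differs from $e^{itu}$ by at most
$$\frac{(ND)^{6ND}}{(6ND)!}\le(e/6)^{6ND}\le2^{-6N}\le(2N)^{-6}.$$
Hence
$$\Big|P_N(u)-\frac1{2\pi}\int_{-N}^Ne^{itu}\,dt\Big|\le(2N)^{-5},\qquad|u|\le D. \tag{4}$$
Set $P_{1/2}=0$. We pick one term of a telescoping series at random, as in McLeish (2011) and Rhee and Glynn (2015):

```
generate N in {1,2,4,8,...} with probability (31/32) N^(−5)
generate independent ν_1,...,ν_n as in Lemma E1
Δ ← ∫ (P_N − P_{N/2})(z − x) ρ_n(dz)
return Ξ ← (32/31) N^5 Δ
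```

We first bound $\Xi$. For $N\ge2$, Lemma B2 and (4) give
$$|\Delta|\le\Big(\frac C{2\pi}+2\cdot4^n\Big)N^{-5}\le CN^{-5}.$$
For $N=1$, (4) gives $|P_1|\le1$ on $[-D,D]$, so $|\Delta|\le4^n\le C$. Thus $|\Xi|\le2C$.

Next, $\rho_n$ is linear in each $\nu_k$, and the $\nu_k$'s are independent with mean $G$. So, given $N$, the mean of $\rho_n$ is $f_y(z)\,dz$. By telescoping, (4) and (3),
$$\mathbb{E}\,\Xi=\lim_{j\to\infty}\int P_{2^j}(z-x)f_y(z)\,dz=f_y(x).$$

Finally, we do not list the atoms of $\rho_n$. The value of $\Delta$ depends only on the first $6ND$ moments of $\rho_n$, and these follow from the recurrence
$$\int z^j\,d\rho_k=\sum_{l=0}^j\binom jl\int a^{j-l}w^l\,d\nu_k\int z^l\,d\rho_{k-1}.$$
Each $\nu_k$ has at most $N^2$ atoms, so the expected work given $N$ is $O(nD^2N^4)$. And $\mathbb{E}N^4\le\sum_{j\ge0}2^{-j}=2$. □

## Lower bounds for the density

Lemma B3 says that $f_y$ is large near $x(y)$, but we do not know where $x(y)$ is. We therefore follow the block by a random map, chosen from a list so rich that every possible location is sent near a common point.

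Let $H=F_1\circ\cdots\circ F_\tau$, where $\tau$ is the first $j$ with $|W_1\cdots W_j|\le\lambda$. By Markov's inequality,
$$\mathbb{E}\tau\le\sum_{j\ge0}m^j\lambda^{-s}\le\frac1{\lambda(1-m)}. \tag{5}$$
A *word* is a map $\Psi=\Phi\circ H$, with $\Phi$ a block independent of $H$. It is *short* if $|\Psi'|\le1$. By Lemma M1, applying an independent block or word to a variate with law $P_Y$ yields a variate with law $P_Y$.

Divide $[-D/2,D/2]$ into $D/\eta$ closed *cells* of length $\eta$. Given independent words $\Psi_1,\dots,\Psi_q$, define
$$J=\big\{x\in[-D/2,D/2]:\text{ every cell contains }\Psi_i^{-1}(x)\text{ for some short }\Psi_i\big\}.$$
Membership in $J$ is decided in time $O(qD/\eta)$. Put $\theta=\gamma/(2q)$, and note that $\theta D\le1/4$. With the words held fixed, we use the following transition.

```
Step(y):
  generate a block Φ, and an index I uniform on {1,...,q}
  X ← Ψ_I(Φ(y))
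  Flag ← [Φ is marked, Ψ_I is short, and U ≤ |Ψ_I'|]
  return (X, Flag)
```

LEMMA V1. *Fix the words, and let $|y|\le R$. The sub-law of $X$ on the event Flag has density*
$$g_y(x)=\frac1q\sum_{i:\,\Psi_i\text{ short}}f_y(\Psi_i^{-1}(x)).$$
*For $x\in J$ we have $g_y(x)\ge2\theta$, and a $(\theta/g_y(x))$-coin can be generated in expected time $O(nD^2C^2/\theta^2)$.*

PROOF. The test $U\le|\Psi_I'|$ cancels the Jacobian of $\Psi_I$, which gives the formula. Let $x\in J$. A cell containing $x(y)$ also contains $\Psi_i^{-1}(x)$ for some short $\Psi_i$. By Lemma B3, that term of the sum is at least $\gamma$, so $g_y(x)\ge\gamma/q=2\theta$.

To estimate $g_y(x)$, pick $I$ uniformly, and return $\Xi(y,\Psi_I^{-1}(x))$ if $\Psi_I$ is short and 0 otherwise. By Lemma E2, this is unbiased and bounded by $2C$. Apply Lemma M3. □

It remains to show that $J$ is not too small. Since $W\ne0$, there is a $\delta\in(0,1]$ with
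$$\mathbb{P}\{|W|<\delta\}\le\lambda(1-m)/4. \tag{6}$$
Set $p_0=\delta\lambda\gamma\eta^2/(4RB^n)$.

LEMMA V2. *If $q\ge D/\eta$, then $\mathbb{E}|J|>0$. If $q\ge2D/(\eta p_0)$, then $\mathbb{E}|J|\ge\eta$.*

PROOF. As $H(0)$ is a partial sum of the series, Lemma M1 gives
$$\mathbb{P}\{|H(0)|>R-1\}\le\mathbb{P}\{S_\infty>2\Theta\}\le1/4.$$
If $|H'|<\delta\lambda$, then $|W_\tau|<\delta$. By (5) and (6), this has probability at most $\sum_{j\ge1}\mathbb{P}\{\tau\ge j\}\,\mathbb{P}\{|W|<\delta\}\le1/4$.

Cut $[-(R-1),R-1]$ into fewer than $2R/\eta$ intervals of length $\eta$. For the midpoint $y_0$ of one of them, the event
$$\mathcal{E}=\big[\,|H'|\ge\delta\lambda,\ |H(0)-y_0|\le\eta/2\,\big]$$
has probability at least $\eta/(4R)$. On $\mathcal{E}$, for $|z|\le D/2$, we have $|H(z)-y_0|\le\eta/2+\lambda D/2\le\eta$ and $|H(z)|\le R$. By Lemma B3, $f_{H(z)}\ge\gamma$ on $I_0=[x(y_0)-\eta,\,x(y_0)+\eta]$. In particular, $I_0\subseteq[-D/2,D/2]$.

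If $\mathcal{E}$ occurs and $\Phi$ is marked, then $B^{-n}\delta\lambda\le|\Psi'|\le B^n\lambda\le1$. For a cell $Z$ and a Borel set $S\subseteq I_0$, the substitution $x=\Psi(z)$ gives
$$\begin{aligned}
\int_S\mathbb{P}\{\Psi\text{ short},\ \Psi^{-1}(x)\in Z\}\,dx
&\ge B^{-n}\delta\lambda\ \mathbb{E}\Big\{\mathbb{1}_{\mathcal{E}}\int_Z\mathbb{1}_{[\Phi\text{ marked},\ \Phi(H(z))\in S]}\,dz\Big\}\\
&=B^{-n}\delta\lambda\ \mathbb{E}\Big\{\mathbb{1}_{\mathcal{E}}\int_Z\int_Sf_{H(z)}(x)\,dx\,dz\Big\}\ \ge\ p_0|S| .
\end{aligned}$$
So, for almost every $x\in I_0$ and every cell $Z$, we have $\mathbb{P}\{\Psi\text{ short},\ \Psi^{-1}(x)\in Z\}\ge p_0$.

Fix such an $x$. If $q\ge D/\eta$, assign a different word to each cell to get $\mathbb{P}\{x\in J\}\ge p_0^{D/\eta}$. If $q\ge2D/(\eta p_0)$, then
$$\mathbb{P}\{x\notin J\}\le\frac D\eta(1-p_0)^q\le\frac{D}{\eta qp_0}\le\frac12 .$$
Integrate over $I_0$, which has length $2\eta$. □

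## The full algorithm

The algorithm is recursive, and all its variables are local to a call. Besides the constants in (1), it uses an integer $q\ge D/\eta$. The choice $q=D/\eta$ requires no knowledge of $\delta$.

```
Perpetuity:
  generate independent words Ψ_1,...,Ψ_q      (these define J and Step)
  generate X* uniform on [−D/2, D/2]
  Heads ← [X* ∈ J and U ≤ θD]
  Γ ← identity map
  if Heads then
      run Tail
      if it returns "small" then return X*
      else Γ ← the map it returns
  y ← Γ(Perpetuity)                           (independent recursive call)
  if |y| > R then
      (X, Flag) ← Step(y)
      return X
  if Heads then return X*
  repeat
      (X, Flag) ← Step(y)
      Reject ← false
      if Flag and X ∈ J then
          Reject ← [a θ/g_y(X)-coin shows 1]  (Lemma V1)
  until not Reject
  return X
```

## Complexity

THEOREM C1. *Assume that $W\ne0$ almost surely and that Conditions I and II hold. For every $q\ge D/\eta$, the algorithm halts with probability one and returns a variate with law $P_Y$. Its expected time is finite, and is at most a universal constant times*
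$$\frac1{\theta\,\mathbb{E}|J|}\left(qn+\frac q{\lambda(1-m)}+\frac{qD}\eta+\frac{nD^2C^2}{\theta^2}\right). \tag{7}$$

PROOF. Fix the words of a call. Let $\mathcal{K}(y,dx)$ be the law of $X$ in Step$(y)$, and put $\epsilon=\theta|J|\le1/4$. On the event Heads, which has probability $\epsilon$, the sub-law of $X^*$ is $\theta\mathbb{1}_J(x)\,dx$. For $|y|\le R$, Lemma V1 shows that one iteration of the final loop rejects exactly the sub-law $\theta\mathbb{1}_J(x)\,dx$. The loop therefore takes at most $4/3$ iterations on average, and its output has law
$$\frac{\mathcal{K}(y,dx)-\theta\mathbb{1}_J(x)\,dx}{1-\epsilon}. \tag{8}$$

Each call makes at most one recursive call. By Lemmas M5 and V2, it makes none with probability
$$p=\theta\,\mathbb{E}|J|\ \mathbb{P}\{\text{small}\}\ge\theta\,\mathbb{E}|J|/2>0 .$$
Thus the $j$-th call takes place with probability $(1-p)^{j-1}$. Given that it does, its own expected work is at most a constant times the bracket in (7). This follows from (5) and Lemmas M5 and V1, the last of which is uniform in $y$ and in the words. Summing over $j$ proves (7), and the algorithm halts with probability one.

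For a probability law $\chi$, let $\mathcal{T}\chi$ be the law of the output when the recursive call is replaced by an independent variate with law $\chi$. That variate is ignored with probability $p$, independently of its value. So $\mathcal{T}$ contracts total variation distance by the factor $1-p$, and has at most one fixed point. The law of the true output is a fixed point. It remains to show that $\mathcal{T}P_Y=P_Y$.

Take $\chi=P_Y$, and fix the words again. Write $b=P_Y([-R,R])$. On Heads, $X^*$ is returned when Tail says "small" or when $|y|\le R$. By (2), these two cases together have conditional probability $b$, independently of $X^*$. Also by (2), the conditional sub-law of $y$ outside $[-R,R]$ agrees with $P_Y$ there. So Heads contributes
$$b\,\theta\mathbb{1}_J(x)\,dx+\epsilon\int_{|y|>R}\mathcal{K}(y,dx)\,P_Y(dy)$$
to the law of the output. On the complement of Heads, $y$ has law $P_Y$. By (8), the contribution is
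$$\int_{|y|\le R}\mathcal{K}(y,dx)\,P_Y(dy)-b\,\theta\mathbb{1}_J(x)\,dx+(1-\epsilon)\int_{|y|>R}\mathcal{K}(y,dx)\,P_Y(dy).$$
The sum is $\int\mathcal{K}(y,dx)\,P_Y(dy)$. Averaged over the words, this is the law of $\Psi(\Phi(Y))$ for an independent word $\Psi$ and block $\Phi$. That law is $P_Y$. □

Our main result for the basic perpetuity follows.

THEOREM C2. *There are an algorithm and a universal constant $c$ with the following property. Let $M\ge2$ be an integer. Let $W$ satisfy $0\le W\le M$ and $\mathbb{E}W\le1-1/M$, and have a density bounded by $M$. Given only $M$, i.i.d. copies of $W$ and uniform variates, the algorithm returns a variate distributed exactly as*
$$1+W_1+W_1W_2+W_1W_2W_3+\cdots$$
*in expected time at most $M^c$.*

*In particular, with $2M$ in place of $M$, this applies to every $W$ on $[0,1]$ with a density bounded by $M$.*

PROOF. By Lemma M4, Condition I holds with $s=1$, $m=1-1/(2M)$ and $\mu=M$. Its routines take expected time $O(M^2)$.

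Take $r=2$, so that a link has $(w,a)=(W_1W_2,\,1+W_1)$. Mark it if $W_1,W_2\ge1/(2M)$, which has probability at least $1/4$. The map $(W_1,W_2)\mapsto(w,a)$ is one-to-one, with Jacobian $W_1$ in absolute value. So $G$ has a density bounded by $2M^3$. Condition II thus holds with $d=2$, $B=4M^2$ and $K=8M^3$, and $n=12$.

Inequality (6) holds with $\delta=\lambda(1-m)/(4M)$. Choose $q=\lceil2D/(\eta p_0)\rceil$, so that $\mathbb{E}|J|\ge\eta$ by Lemma V2. As $n$ is fixed, $R$, $D$, $C$, $q$ and the reciprocals of $1-m$, $\gamma$, $\eta$, $\lambda$, $\delta$, $p_0$ and $\theta$ are all bounded by fixed powers of $M$. So is (7).

For the last claim, a density on $[0,1]$ that is bounded by $M$ has mean at most $1-1/(2M)$. □

If we ask only for finite expected time, a small regular part of the law of $W$ is enough.

THEOREM C3. *Let $A=\xi+W\zeta$, where $(\xi,\zeta)$ is independent of $W$, and suppose that we can generate $W$ and $(\xi,\zeta)$. Suppose that we can test membership in a Borel set $S$ such that $\mathbb{P}\{W\in S\}>0$ and, for some $\alpha\in(1/2,1]$ and $c<\infty$,*
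$$\mathbb{P}\{W\in S\cap I\}\le c|I|^\alpha\quad\text{for all intervals }I. \tag{9}$$
*Assume also one of the following.*

A. *$W$ and $A$ are bounded, and $\mathbb{E}\log|W|<0$.*

B. *For some $s\in(0,1]$, $m=\mathbb{E}|W|^s<1$ and $0<\mu=\mathbb{E}|A|^s<\infty$, and we can generate from the tilted laws $|w|^sP/m$ and $|a|^sP/\mu$.*

*Then, given finitely many numerical constants that depend on the laws involved, $Y$ can be generated exactly in finite expected time.*

PROOF. As noted in the introduction, we may assume $W\ne0$. In case B, Condition I is assumed. In case A, $(|W|^s-1)/s$ decreases to $\log|W|$ as $s\downarrow0$. So $\mathbb{E}|W|^s<1$ for some $s\in(0,1]$, and Lemma M4 applies.

If $\zeta_1+\xi_2=0$ almost surely, then $\xi=-\zeta$ is a constant, and $Y$ equals that constant. Otherwise, take $r=2$. A link has
$$w=W_1W_2,\qquad a=\xi_1+W_1(\zeta_1+\xi_2)+w\zeta_2 .$$
Mark it if $|\zeta_1+\xi_2|\ge1/b$ and, for $i=1,2$, we have $W_i\in S$, $1/b\le|W_i|\le b$ and $|\xi_i|,|\zeta_i|\le b$. For a large enough integer $b$, this has positive probability. Marked links lie in $\mathcal{B}$ with $B=4b^3$.

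Fix the $\xi_i$'s and $\zeta_i$'s, and consider two marked outcomes in the same square of side $2h$. By the formula for $a$, their values of $W_1$ differ by at most $b(2h+2bh)\le4b^2h$. By the formula for $w$, their values of $W_2$ differ by at most $b(2h+4b^3h)\le6b^4h$. Hence (9) gives
$$G(\mathrm{Sq}(z,h))\le c^2(6b^4h)^{2\alpha}.$$
So Condition II holds with $d=2\alpha$ and $K$ large enough. Apply Theorem C1. □

REMARK: EXAMPLES. If $W$ has positive mass and a bounded density on a known interval, let $S$ be that interval. Elsewhere the law may have atoms or a singular part. With $S=[1/2,1]$, this gives the Vervaat family for all $\beta>0$. If $W$ has any density $f_W$ that we can evaluate, let $S=\{f_W\le c\}$ for a large $c$. Thus every perpetuity with $A\equiv1$, $W\ge0$, a known mean $\mathbb{E}W<1$ and such a density is covered, given generators for $W$ and for its size-biased version. The second generator is not needed when $W$ is bounded. The Cantor law satisfies (9) with $S=[0,1]$ and $\alpha=\log2/\log3$. The payments may be constant, independent of $W$ (take $\zeta=0$), or of the forms $W\zeta$ and $(1-W)\xi$.

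## Limitations

Let $A\equiv1$. Call an algorithm a *black box algorithm* if it sees the law of $W$ only through i.i.d. copies. Parts A and B below concern the hypotheses of Theorem C2. Part C shows that (9) cannot be deleted from Theorem C3. The proof is in the appendix.

THEOREM L1.

A. *No black box algorithm halts almost surely with output law $P_Y$ for all $W$ on $[0,1]$ with a bounded density.*

B. *Suppose that a black box algorithm halts almost surely with output law $P_Y$ for all $W\ge0$ with $\mathbb{E}W\le1/2$ and a density bounded by 4. Then it uses an infinite expected number of copies when $W$ is uniform on $[1/4,1/2]$.*

C. *If $W$ is uniform on $\{1/4,1/3\}$, then no algorithm that uses uniform variates, copies of $W$ and the operations of our model halts almost surely with output law $P_Y$.*

We do not know whether every $\alpha>0$ can be allowed in (9), nor what the best exponent in Theorem C2 is.

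## Appendix

PROOF OF LEMMA B1. Let $h=1/N$. We begin with a form of the lemma of Gallagher (1970). Let $\chi$ be a complex measure on the line with $|\chi|([b-h,b+h])\le\omega$ for all $b$. The function $b\mapsto\chi([b-h,b+h])$ is bounded by $\omega$ and has $L^1$ norm at most $2h|\chi|(\mathbb{R})$. Its Fourier transform is $\hat\chi(t)\cdot2\sin(th)/t$, and $2\sin(th)/t\ge h$ for $|t|\le N$. By Plancherel's theorem, $\int_{-N}^N|\hat\chi|^2\le4\pi N\omega|\chi|(\mathbb{R})$. Multiplying $\chi$ by a character shows that the same bound holds on every interval of length $2N$. Therefore
$$\int_{|t|\le NL}|\hat\chi(t)|^2\,dt\le4\pi LN\omega\,|\chi|(\mathbb{R}). \tag{10}$$

Partition $\Lambda=\{x:1/B\le|x|\le B\}$ into intervals of a common length $\ell\in[h/2,h]$. Let $I(x)$ be the interval containing $x$, and let $x_-$ be its left endpoint. Put
$$k(w,x)=\frac{x-x_-}{\ell}-\mathbb{1}_{[x>w]}\in[-1,1].$$
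For $w$ in one such interval $I$, integration by parts gives
$$u(tw)=\frac1\ell\int_Iu(tx)\,dx+t\int_Ik(w,x)\,u'(tx)\,dx .$$
Hence $v=v_1+v_2$, where
$$v_1(t)=\frac1\ell\int_\Lambda\psi_1(x,t)\,u(tx)\,dx,\qquad v_2(t)=t\int_\Lambda\psi_2(x,t)\,u'(tx)\,dx,$$
$$\psi_1(x,t)=\int_{w\in I(x)}e^{ita}\,\sigma(dw,da),\qquad\psi_2(x,t)=\int_{w\in I(x)}k(w,x)\,e^{ita}\,\sigma(dw,da).$$

For fixed $x$, each $\psi_j(x,\cdot)$ is the Fourier transform of a measure in $a$. Inequality (10) applies to that measure with $\omega=32Kh^d$, and its total variation is at most $|\sigma|(I(x)\times\mathbb{R})$. Since $\int_\Lambda|\sigma|(I(x)\times\mathbb{R})\,dx\le4\ell$, we get
$$\int_\Lambda\int_{|t|\le NL}|\psi_j(x,t)|^2\,dt\,dx\le512\pi LKh^{d-1}\ell,\qquad j=1,2.$$

For $N/L\le|t|\le NL$, we have $\int_\Lambda|u(tx)|^2dx\le\|u\|_{BL}^2/|t|$, and likewise for $u'$. The Cauchy–Schwarz inequality in $x$ now yields
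$$\|v_1\|_L^2\le\frac{L}{N\ell^2}\cdot512\pi LKh^{d-1}\ell\,\|u\|_{BL}^2\le1024\pi L^2Kh^{d-1}\|u\|_{BL}^2,$$
$$\|v_2\|_L^2\le NL\cdot512\pi LKh^{d-1}\ell\,\|u'\|_{BL}^2\le512\pi L^2Kh^{d-1}\|u'\|_{BL}^2 .$$
Finally, $\sqrt{1024\pi}<60$. □

PROOF OF THEOREM L1. Let $P_0$ be the uniform law on $[1/4,1/2]$. When $W$ has law $P_0$, we have $Y\le2$.

For part A, we adapt the necessity argument of Keane and O'Brien (1994). Suppose that such an algorithm exists. Choose $k$ so that, under $P_0$, it returns a value in $[1,2]$ after at most $k$ copies with probability at least $1/2$. Now let $W$ have law $P_0$ with probability $\epsilon$, and be uniform on $[1-\epsilon,1]$ otherwise. The output is then at most 2 with probability at least $\epsilon^k/2$.

Put $L=4^{k+1}$ and take $\epsilon\le1/(2L)$. If at most $k$ of $W_1,\dots,W_L$ come from $P_0$, then each of the first $L$ products is at least $4^{-k}(1-\epsilon)^L\ge4^{-k}/2$, so that $Y\ge3$. Hence $\mathbb{P}\{Y\le2\}\le\binom L{k+1}\epsilon^{k+1}$. This is a contradiction for small $\epsilon$.

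For part B, let $T$ be the number of copies used under $P_0$. Fix an integer $L\ge1$ and put $\epsilon=4^{-L}/16$. Replace each copy independently, with probability $\epsilon$, by a uniform variate on $[4^L,2\cdot4^L]$. The new law has mean at most $1/2$ and density at most 4. Under it, $Y>2$ as soon as one of the first $L$ factors is replaced, so
$$\mathbb{P}\{Y>2\}\ge1-(1-\epsilon)^L\ge L\epsilon/2 .$$
Run the algorithm on both sequences with the same uniform variates. The runs agree unless one of the first $T$ copies is replaced, which has probability at most $\epsilon\,\mathbb{E}T$. The first run returns a value at most 2. Therefore $\mathbb{E}T\ge L/2$, for every $L$.

For part C, the maps $1+y/4$ and $1+y/3$ send $[4/3,3/2]$ onto disjoint subintervals whose total length is $7/12$ of the original. So $P_Y$ has no atoms and is carried by a Lebesgue null set.

An algorithm has countably many halting paths, where a path records the copies of $W$ and the outcomes of all comparisons and floors. Along each path, the output is a real analytic function of finitely many uniform variates, defined on an open set. On each component of that set, the function is either constant or has a nonzero gradient almost everywhere. In the second case, preimages of null sets are null. The output law is thus a mixture of a discrete law and an absolutely continuous law, and cannot be $P_Y$. □
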